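# The Complexity of Checking Finite Variance for Importance Sampling and Temporal Difference Estimators in Jackson Networks

Claude

*Autonomous unpublished manuscript*

A state-independent change of measure can give infinite variance when it is used to estimate an overflow probability in a Jackson network. Damping the likelihood ratio with a temporal difference parameter λ removes the difficulty if λ is small enough. In this paper we ask whether one can tell in advance if a given λ is small enough. The network is simulated through its embedded jump chain, and the number of queues is part of the input. We show that deciding whether the variance is finite is PSPACE-complete. This holds for the Parekh–Walrand change of measure at every fixed rational λ in (0,1). It also holds for plain importance sampling (λ = 1) with a change of measure that alters a single service rate. For the Parekh–Walrand measure, approximating the critical λ to inverse polynomial accuracy is NP-hard. In contrast, the sufficient cycle condition of Randhawa and Juneja can be checked for that measure in polynomial time, because a worst cycle never needs more than two customers.

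Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; F.2.2 [**Analysis of Algorithms and Problem Complexity**]; I.6.1 [**Simulation and Modeling**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Jackson networks, infinite variance, maximum cycle mean, PSPACE-completeness

## 1. INTRODUCTION

The probability that the population of a Jackson network reaches a level $B$ during a busy period is a standard test case for importance sampling (IS). The simplest schemes replace the rates of the network by other constant rates. The best known is the heuristic of Parekh and Walrand [1989], made explicit by Frater et al. [1991], which we call the P&W measure. Glasserman and Kou [1995] showed that it can be inefficient. Randhawa and Juneja [2004] showed that its variance can be infinite, by exhibiting short cycles of states that contribute heavily to the second moment.

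Randhawa and Juneja also proposed a remedy, in which a temporal difference method discounts the likelihood ratio of $m$ transitions by $\lambda^m$. They proved convergence for $\lambda\le 1/\beta$, where $\beta$ is the largest likelihood ratio per transition around a cycle. They left open the efficient computation of $\beta$ in Jackson networks.

Their test for infinite variance and their test for a safe $\lambda$ are both one-sided. Since so much about Jackson networks is explicit, one might expect an exact test in terms of the rates. We show that, unless P = PSPACE, no exact test runs in polynomial time. Our results concern the embedded jump chain and are as follows.

(1) For the P&W measure and $B\ge3$, the value of $\beta$ is attained on a cycle with at most two customers. It is therefore independent of $B$ and computable in polynomial time. The variance is finite throughout the larger range $\lambda\le\beta^{-1/2}$.

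(2) Deciding whether the variance is finite is PSPACE-complete for the P&W measure at each fixed rational $\lambda\in(0,1)$. The same holds at $\lambda=1$ for measures that change one service rate.

(3) For the P&W measure in a network of $d$ queues, it is NP-hard to approximate the critical $\lambda$ within $d^{-C}$, for some constant $C$.

(4) For some networks and state-independent measures with infinite variance, any collection of cycles that passes the test of Randhawa and Juneja visits exponentially many states.

The closest earlier analysis is that of de Boer [2006], who mapped the region of infinite variance for two queues in tandem by analytical and numerical means. Efficient state-dependent schemes are known [Dupuis and Wang 2009; Blanchet 2013]. Our hardness results concern the checking of a given estimator, not the estimation of the probability.

Earlier intractability results for queues use richer models. Papadimitriou and Tsitsiklis [1999] treat the optimal control of multiclass networks. Gamarnik [2002] treats random walks whose transition law can be prescribed separately on each face of the orthant. Our networks have one class, no control and no blocking. The interaction that we exploit comes from dividing by the total event rate to form the jump chain.

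Several tools are borrowed. We pack constraints into one subset sum as in Karp [1972], and Cardinal et al. [2020] prove PSPACE-hardness for moving between solutions of a subset sum. We obtain joint moves from a second-order expansion, in the manner of the perturbation gadgets of Kempe et al. [2006] and Bravyi et al. [2008]. Fefferman and Lin [2018] connect exponentially precise eigenvalue problems with PSPACE.

Section 2 gives the framework. Section 3 computes $\beta$. Section 4 constructs the hard networks and states the main result, whose proof is in the Appendix. Section 5 discusses limitations.

## 2. MATHEMATICAL FRAMEWORK AND THE SECOND MOMENT MATRIX

Consider $d$ single-server queues with external arrival rates $\nu_i$, service rates $\mu_i$, routing probabilities $b_{ij}$ and exit probabilities $b_{ie}$. Let $\gamma_i$ be the total arrival rate at queue $i$, and put $\rho_i=\gamma_i/\mu_i$ and $\nu=\sum_i\nu_i$.

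ASSUMPTION 2.1. *The parameters are rational, every customer eventually leaves, and $b_{ii}=0$ and $0<\rho_i<1$ for all $i$.*

In state $x\in\mathbb Z_+^d$ the population is $|x|$ and the total event rate is

$$q(x)=\nu+\sum_{i:\,x_i>0}\mu_i .$$

The jump chain $(X_m)$ moves from $x$ to $y$ with probability $p_{xy}$, the rate of that move divided by $q(x)$. All paths and cycles below have positive probability. Any state can be reached from $0$ without a departure, by admitting customers one at a time and routing each to its place.

Fix $B\ge2$ and let $\mathcal I=\{x:0<|x|<B\}$. The chain starts just after an arrival to the empty network, and $\tau$ is its exit time from $\mathcal I$.

A *state-independent change of measure* is a second rational parameter set, not necessarily stable, whose rates are positive wherever the original rates are. Its quantities carry primes, and $\bar E$ is its expectation. The likelihood ratio $L$ of a path is the product of $p_{xy}/p'_{xy}$ over its transitions.

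For $0<\lambda\le1$, the ITDIS algorithm of Randhawa and Juneja [2004] moves its estimate at $X_0$ toward the sample

$$Z=\sum_{m=0}^{\tau-1}\lambda^m\Big[I(|X_{m+1}|=B)+(1-\lambda)V(X_{m+1})\Big]L(X_0,\dots,X_{m+1}).$$

Here $V\ge0$ is the current table of estimates, which vanishes outside $\mathcal I$ and which we hold fixed. For $\lambda=1$, $Z$ is the ordinary IS estimator. Define

$$M=M_\lambda=\big(\lambda^2p_{xy}^2/p'_{xy}:x,y\in\mathcal I\big),$$

with $0/0=0$. We write $\operatorname{sp}$ for spectral radius and $\mathbf 1$ for a vector of ones. Criteria of the following kind are classical; see, e.g., Ji et al. [2013].

LEMMA 2.2. *For any $V\ge0$, the variance of $Z$ is finite if and only if $\operatorname{sp}(M)<1$.*

PROOF. Let $\alpha$ be the law of $X_0$. The second moment of the $m$th term of $Z$ is at most a constant times $\alpha M^m\mathbf 1$. If $\operatorname{sp}(M)<1$, Minkowski's inequality gives $\bar EZ^2<\infty$.

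Conversely, keeping only the last term of $Z$ gives $\bar EZ^2\ge\sum_m\alpha M^mv$, where $v(x)=\sum_{|y|=B}p_{xy}^2/p'_{xy}$. If $\operatorname{sp}(M)\ge1$, then $\sum_mM^m(y,y)=\infty$ for some $y$. This state is accessible from the support of $\alpha$ within $\mathcal I$, and arrivals lead from it to overflow. Hence $\bar EZ^2=\infty$. □

The variance is thus finite exactly when $\lambda$ is below the *critical value* $\lambda_c=\operatorname{sp}(M_1)^{-1/2}$.

### 2.1 The Parekh and Walrand Measure

This measure is defined when one queue, numbered 1, has strictly the largest load. Let $r_i$ be the expected number of visits to queue 1 by a customer starting at queue $i$. Put

$$z_i=1+\frac{r_i}{r_1}\Big(\frac1{\rho_1}-1\Big),\qquad h(x)=\prod_iz_i^{x_i},\qquad \kappa=\frac{\mu_1-\gamma_1}{r_1}.$$

The formulas of Frater et al. [1991], listed in Randhawa and Juneja [2004, Section A.4], multiply the rate from $x$ to $y$ by $h(y)/h(x)$. They give $\mu_1'=\mu_1-\kappa$ and $\mu_i'=\mu_i$ for $i>1$. Since $\sum_i\nu_ir_i=\gamma_1$, they also give $\nu'=\nu+\kappa$. Therefore

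$$\frac{p_{xy}}{p'_{xy}}=\frac{h(x)}{h(y)}\,\frac{q'(x)}{q(x)},\qquad q'(x)=q(x)+\kappa I(x_1=0).\tag{1}$$

## 3. CYCLES UNDER THE P&W MEASURE

Let $\beta$ be the maximum of $L(\mathcal C)^{1/n(\mathcal C)}$ over cycles $\mathcal C$ in $\mathcal I$, where $n(\mathcal C)$ is the number of transitions. Let $\beta_2$ be the same maximum over cycles whose states all hold one or two customers.

Set $m_1=\infty$ and $m_i=\mu_i$ for $i>1$, and let $m(A)=\sum_{i\in A}m_i$. Give a state whose set of busy queues is $A$ the *score*

$$f(A)=F(m(A)),\qquad F(u)=\log\Big(1+\frac{\kappa}{\nu+u}\Big)-\log\beta_2 .$$

The function $F$ is nonincreasing on $[0,\infty]$. By (1), the total score around a cycle is $\log L(\mathcal C)-n(\mathcal C)\log\beta_2$. This is at most zero for cycles with one or two customers.

An *excursion* is a path from $0$ to $0$ that avoids $0$ in between, with no bound on the population. Its score is the sum of the scores of its nonzero states.

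LEMMA 3.1. *If an excursion contains a state with at least three customers, then some shorter excursion has at least the same score.*

PROOF. Label the customers, serving them in order of arrival at each queue. Among three who are present together, choose one, $c$, who is neither the first to arrive nor the last to leave. Deleting the moves of $c$ leaves a shorter excursion.

Let $i_1,\dots,i_k$ be the successive queues visited by $c$. Divide its moves into *blocks* $j=1,\dots,J$, each a maximal run of consecutive transitions made by $c$. During block $j$ the other customers occupy a fixed nonempty set $A_j$ of queues. Let $I_j\subset\{1,\dots,k\}$ be the interval of positions occupied by $c$ in that block, including the positions at its start and end. Successive intervals share one endpoint.

Suppose that $c$ visits a queue twice within a block. The intervening states form a cycle. Its score is at most that of $c$ following the same route alone, hence at most zero. Cutting out this cycle proves the lemma. We may therefore assume that the queues $i_l$, $l\in I_j$, are distinct for each $j$.

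When $c$ is deleted, block $j$ collapses to a single state of score $f(A_j)$, and the score of every other state can only increase. The loss $\Delta$ in total score therefore satisfies

$$\Delta\le f(A_1)+f(A_J)+\sum_jT_j,\qquad T_j=\sum_{l\in I_j}f(A_j\cup\{i_l\})-f(A_j).$$

The first two terms account for the states just before $c$ arrives and just after it leaves.

Call block $j$ *free* if $A_j$ contains no $i_l$ with $l\in I_j$. Let $u$ be the least of the numbers $m_{i_l}$ and the numbers $m(A_j)$ for free $j$. Then $f(A_j)\le F(u)$ for every $j$. Put $g_l=F(u+m_{i_l})$. We claim that

$$T_j\le\sum_{l\in I_j\setminus\{s\}}g_l\qquad\text{for every }s\in I_j.\tag{2}$$

In a free block, term $l$ of $T_j$ is at most $g_l$, and term $s$ is at most $f(A_j)$. Otherwise choose $t\in I_j$ with $i_t\in A_j$. Term $t$ cancels $f(A_j)$, and every other term $l$ is at most $F(m_{i_t}+m_{i_l})\le\min(g_l,g_t)$. This proves (2).

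Choose a pivot block in which the minimum $u$ is attained. Apply (2) to each earlier block, omitting its last position, and to each later block, omitting its first. There are two cases.

- If $u=m_{i_s}$ with $s$ in the pivot block, apply (2) there, omitting $s$. Then $\Delta\le2F(u)+\sum_{l\ne s}g_l$. Put $z=i_s$.
- If the pivot block $j$ is free and $u=m(A_j)$, then $T_j=\sum_{l\in I_j}g_l-F(u)$. Hence $\Delta\le F(u)+\sum_lg_l$. Take any $z\in A_j$.

In both cases,

$$\Delta\le f(\{z\})+\sum_{l=1}^kf(\{z,i_l\}).$$

The right side is the score of the cycle in which one customer waits at $z$ while another enters, follows the route of $c$, and leaves. So $\Delta\le0$. □

THEOREM 3.2. *Under Assumption 2.1, for the P&W measure and $B\ge3$, we have $\beta=\beta_2<1/\rho_1$. A cycle attaining $\beta$ can be found in polynomial time. The variance of $Z$ is finite whenever $\lambda\le\beta^{-1/2}$, and in particular whenever $\lambda\le\sqrt{\rho_1}$.*

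PROOF. Excursions with at most two customers run through a finite graph with no cycle of positive score, so their scores are bounded above. By Lemma 3.1 the same bound holds for all excursions. Any cycle that avoids $0$ can be repeated arbitrarily often inside an excursion, so its score is at most zero. Thus $\beta=\beta_2$.

The graph defining $\beta_2$ has $d(d+3)/2$ vertices, and the cycle mean algorithm of Karp [1978] applies to it. Since $r_i\le r_1$, we have $\nu\ge\gamma_1/r_1$. Hence $1+\kappa/q(x)<1+\kappa/\nu\le1/\rho_1$ on $\mathcal I$.

Finally, removing simple cycles from a path of $m$ transitions in $\mathcal I$ shows that its likelihood ratio is at most $C\beta^m$, with $C$ independent of $m$. Consequently $M^m\mathbf 1(x)\le C(\lambda^2\beta)^mP_x(\tau>m)$. This decays geometrically when $\lambda^2\beta\le1$, and Lemma 2.2 applies. □

*Example 3.3.* In Example 3.3 of Randhawa and Juneja [2004], $\nu=0.1$, $\mu_2=0.13$ and $\kappa\approx0.636$. The cycle $((0,1),(0,2),(0,1))$ keeps queue 1 empty, so $\beta=1+\kappa/(\nu+\mu_2)\approx3.77$. (Their value 3.69 results from rounding the new parameters.) The variance is finite for $\lambda\le0.51$, whereas $1/\beta\approx0.27$.

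## 4. THE EXACT THRESHOLD

The second moment weighs paths by their probability as well as their likelihood ratio. It can therefore favor states in which the busy service rates add up to a prescribed value. We use this to make a network imitate a computing device.

### 4.1 Link Systems

A *link system* has a finite set of *base stations*, divided into groups $0,\dots,G$ with $G\ge1$. Group $c$ has a *quota* $k_c$ between 1 and its size. We require $k_0=1$ and put $K=\sum_ck_c$.

There are also *links*, numbered $j=1,2,\dots$. Link $j$ specifies base stations $s,s'$ in group 0, base stations $t,t'$ in one other group, and a rational weight $\omega_j\in(0,1]$. We allow $s=s'$ and $t=t'$.

For each link, add two new stations to each of its two groups, forming directed paths

$$s\to\bullet\to\bullet\to s',\qquad t\to\bullet\to\bullet\to t'.$$

Base stations have height 0. The new stations have heights $4j+1$ and $8j+3$ on the first path, and the negatives of these on the second.

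The *increment* of an arc is the height of its head minus the height of its tail. Corresponding arcs on the two paths form a *pair*. The first pair has weight $\omega_j$ and the other two have weight 1. The numbers $4j+1$, $4j+2$ and $8j+3$ are all distinct, so

$$\text{two increments sum to zero exactly when their arcs form a pair.}\tag{3}$$

A *configuration* is a set of stations of total height zero that has $k_c$ members in each group $c$. A *handshake* replaces the tails of a pair by its heads, provided the tails belong to the configuration and the heads do not. Let $H(\sigma,\sigma')$ be the total weight of the handshakes leading from $\sigma$ to $\sigma'$.

If the group 0 member of a configuration is a base station, then all its members are, since the new stations in other groups have negative heights. If it is not, at most one handshake is available.

Call the system *persistent* if $H\psi\ge\psi$ for the indicator $\psi$ of some nonempty set of configurations. Call it *$n$-transient* if $\sum_{t\ge0}H^t\mathbf 1\le n\mathbf 1$.

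### 4.2 The Network

Fix a rational $\lambda\in(0,1]$ and set

$$a=\lceil8/\lambda^2\rceil,\qquad b=\frac{4(a-1)}{\lambda^2a^2}\le\frac12,\qquad u_*=\frac a{a-2},$$

$$D(u)=\frac{\lambda^2(a+u)}{(1+u)^2},\qquad \varphi(u)=b\,u\,D(u).$$

Expanding the numerator verifies the identity on which the construction rests:

$$1-\varphi(u)=\left(\frac{(a-2)(u-u_*)}{a(1+u)}\right)^2.\tag{4}$$

Let $\Lambda$ be one more than twice the number of stations. Let $R$ be one more than twice the sum of their absolute heights. For a station $s$ in group $c$, put

$$W_s=R\Lambda^c+\text{height}(s),\qquad W=R\sum_ck_c\Lambda^c,\qquad \mu_s=u_*W_s/W.$$

Represent $s$ by two *twin* queues, each with service rate $\mu_s$. Let $u(x)$ be the total service rate of the busy twin queues. Reducing modulo $R$ and then comparing digits in base $\Lambda$ gives

$$u(x)=u_*\iff\text{each group $c$ has $k_c$ busy queues, and the heights of all these sum to 0.}\tag{5}$$

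Next assign a number $v_e$ to each arc $e$. Outside group 0, let $v_e=1$. For an arc in group 0 with increment $\delta$ and pair weight $\omega$, let $u_\pm=u_*(1\pm\delta/W)$ and define $v_e$ by

$$v_eD(u_*)\left[\frac{D(u_+)}{1-\varphi(u_+)}+\frac{D(u_-)}{1-\varphi(u_-)}\right]=\omega.\tag{6}$$

Given an integer $n\ge1$, set

$$\eta=(nW)^{-C},\qquad\theta=\eta^6,\qquad\zeta=\eta^2\Big(1-\frac1{2n}\Big),$$

where $C$ is a sufficiently large integer depending only on $\lambda$.

Each twin queue has external arrival rate $\theta$. A customer served at station $s$ does one of three things:

- It *shuttles* to the twin queue with probability $(1-\zeta)b$.
- It follows an arc $e$ leaving $s$ with probability $\eta v_e/\mu_s$, and joins the first queue of the head of $e$.
- It leaves the network with the remaining probability.

We complete the network in one of two ways.

*Type I, for $\lambda<1$.* Add queues 1 and 2 with $\nu_1=1$, $\nu_2=0$, $\mu_1=\mu_2=a/\theta$, $b_{12}=1-\theta$, $b_{1e}=\theta$ and $b_{21}=1$. Use the P&W measure.

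*Type II, for $\lambda=1$.* Add queue 1 with $\nu_1=\theta$, $\mu_1=1$ and $b_{1e}=1$. The change of measure replaces $\mu_1$ by $a=8$ and alters nothing else.

LEMMA 4.1. *The network satisfies Assumption 2.1, and in Type I queue 1 has strictly the largest load. Suppose that all quotas equal 1, or that $B\le K+1$. Then the following hold whenever $|t-1|\le\eta^3$.*

(1) *If the system is $n$-transient, then $\operatorname{sp}(tM)<1$.*

(2) *If the system is persistent, and $B>K$ in Type I or $B>K+1$ in Type II, then $\operatorname{sp}(tM)\ge1$.*

### 4.3 Complexity of Deciding Finite Variance

All numbers in the input are written in binary. Our main result is the following.

THEOREM 4.2. *Given a network satisfying Assumption 2.1, a state-independent change of measure, a level $B$ and a rational $\lambda\in(0,1]$, consider deciding whether $Z$ has finite variance.*

(1) *The problem belongs to PSPACE.*

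(2) *For every fixed rational $\lambda\in(0,1)$, it is PSPACE-hard for the P&W measure.*

(3) *For $\lambda=1$, it is PSPACE-hard for measures that multiply one service rate by 8 and change nothing else.*

(4) *For some constant $C'$, approximating $\lambda_c$ within $d^{-C'}$ under the P&W measure is NP-hard.*

*In the instances used for (2) and (3), the variance is either finite for every $B$ or infinite for every $B\ge d$.*

The test for infinite variance in Randhawa and Juneja [2004, Assumption 3.1] requires distinct cycles $\mathcal C_j$ in $\mathcal I$, each running from a common state $y$ to its first return, such that

$$\sum_jP(\mathcal C_j)^2/P'(\mathcal C_j)\ge1.\tag{7}$$

Their examples use one or two cycles of length two. The next statement needs no assumption about complexity classes.

PROPOSITION 4.3. *For each $k\ge1$ there is a Type II network with $d=22k+1$ queues such that, for every $B\ge d$, the IS estimator has infinite variance and any cycles satisfying (7) together visit at least $2^k$ states.*

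Lemma 4.1, Theorem 4.2 and Proposition 4.3 are proved in the Appendix.

## 5. LIMITATIONS AND OPEN PROBLEMS

The hard networks are large and close to critical. Our results therefore leave room for useful conservative tests, and Theorem 3.2 supplies one.

Identity (4) relies on the normalization of the jump chain. We make no claim about likelihood ratios computed in continuous time or after uniformization.

Three questions remain open. The first is the complexity of the P&W measure at exactly $\lambda=1$, since the Type I construction uses $\lambda<1$. The second is the complexity of computing $\beta$ for an arbitrary state-independent measure. The third is whether finiteness of the variance for all $B$ simultaneously is decidable. Theorem 4.2 shows only that it is PSPACE-hard.

## APPENDIX

### A.1 Facts About Nonnegative Matrices

We use the following standard facts about a finite nonnegative matrix $A$; see Berman and Plemmons [1994] and Meyer [1989].

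(F1) If $A\psi\ge\psi$ for a nonzero $\psi\ge0$, then $\operatorname{sp}(A)\ge1$. If $A\psi<\psi$ in every coordinate for some $\psi>0$, then $\operatorname{sp}(A)<1$.

(F2) Split the indices into sets $\mathcal L$ and $\mathcal O$, and suppose that $\operatorname{sp}(A_{\mathcal{OO}})<1$. Then $\operatorname{sp}(A)<1$ if and only if $\operatorname{sp}(N)<1$, where

$$N=A_{\mathcal{LL}}+A_{\mathcal{LO}}(I-A_{\mathcal{OO}})^{-1}A_{\mathcal{OL}}.$$

(F3) We have $\operatorname{sp}(A)<1$ if and only if all leading principal minors of $I-A$ are positive.

### A.2 Proof of Lemma 4.1

Here $O(\epsilon)$ denotes a quantity bounded by $W^{C_0}\epsilon$, with $C_0$ depending only on $\lambda$. For matrices we use the largest absolute row sum. These bounds are uniform in $n$, $B$ and all sufficiently large $C$.

The number of queues and the quantities $u(x)$, $1/\mu_s$, $D(u(x))^{\pm1}$ and $v_e$ are all $O(1)$. If $u(x)\ne u_*$, then $|u(x)-u_*|\ge u_*/W$. By (4),

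$$1/(1-\varphi(u(x)))=O(1)\qquad\text{whenever }u(x)\ne u_*.\tag{8}$$

*Step 1: Stability.* For large $C$, a customer served at a twin queue leaves with probability at least $1/4$. These queues therefore have positive loads of size $O(\theta)$. In Type I, $\gamma_1=r_1=1/\theta$, so $\rho_1=1/a$, $\rho_2=(1-\theta)/a$ and $\kappa=a-1$. In Type II, $\rho_1=\theta$. This proves the first assertion.

*Step 2: Arrivals and departures.* In Type I, remove the factor $h(x)/h(y)$ in (1) by a diagonal similarity. In both types the entries of $M$ are then at most $a\,p_{xy}$.

Apply a second similarity, multiplying entry $(x,y)$ by $w(y)/w(x)$. In Type II take $w(x)=\eta^{-3|x|}$. In Type I take $w(x)=\eta^{3(x_1+x_2)-3s(x)}$, where $s(x)$ is the population of the twin queues.

Each arrival or departure is now either multiplied by $\eta^3$, or has probability $O(\theta)$ and is multiplied by $\eta^{-3}$. Together they contribute $O(\eta^3)$. The remaining transitions, which we call *internal*, are unaffected by $w$ and never leave $\mathcal I$. Let $A$ be $t$ times the resulting matrix, so that $\operatorname{sp}(A)=\operatorname{sp}(tM)$.

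*Step 3: Internal transitions.* Call $x$ *active* if $x_1=x_2=0$ in Type I, or if $x_1>0$ in Type II. Internal transitions do not change whether a state is active. In an active state with $u=u(x)$,

$$q(x)=1+u+O(\theta),\qquad q'(x)=a+u+O(\theta).$$

An internal transition of rate $r$ therefore has entry $t\lambda^2rq'(x)/q(x)^2=rD(u)+O(\eta^3)$.

Define matrices $S$ and $T$ on the active rows as follows. The matrix $S$ has entry $b\mu_sD(u)$ for each shuttle at station $s$. The matrix $T$ has entry $v_eD(u)$ for each move along an arc $e$. On these rows,

$$A=(1-\zeta)S+\eta T+O(\eta^3),\qquad S\mathbf 1(x)=\varphi(u(x))\le1.\tag{9}$$

On inactive rows let $T=0$ and let $S$ be the internal part of $A/t$, so that $A=S+O(\eta^3)$. In Type I these rows of $S$ sum to at most $\lambda^2(1+\theta)\le(1+\lambda^2)/2$, because either $x_1>0$ or $q(x)\ge a/\theta$. In Type II the two measures agree on inactive rows, so the sums are at most $3/4$.

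*Step 4: States that are not configurations.* Let $\mathcal L$ consist of the active states in which no station holds two or more customers and the occupied stations form a configuration. Let $\mathcal O=\mathcal I\setminus\mathcal L$. The matrix $S$ has no entries between these two sets. We claim that

$$(I-S_{\mathcal{OO}})^{-1}=O(1).\tag{10}$$

If $x\in\mathcal O$ is inactive or has $u(x)\ne u_*$, then $1/(1-S\mathbf 1(x))=O(1)$ by Step 3 and (8). For any other $x\in\mathcal O$, relation (5) shows that some station holds at least two customers.

- If all quotas equal 1, these customers share one queue and its twin is empty. A shuttle there increases $u$.
- If $B\le K+1$, the $K$ busy twin queues hold one customer each. Both twins of that station are then busy, and a shuttle there decreases $u$.

Either way, an entry of $S$ with reciprocal $O(1)$ leads to a state with $u\ne u_*$. Thus $1/(1-\|S_{\mathcal{OO}}^2\|)=O(1)$, which gives (10).

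*Step 5: Handshakes.* We have $A_{\mathcal{OO}}=S_{\mathcal{OO}}+O(\eta)$. For large $C$, Step 4 therefore gives $\operatorname{sp}(A_{\mathcal{OO}})<1$ and

$$(I-A_{\mathcal{OO}})^{-1}=(I-S_{\mathcal{OO}})^{-1}+O(\eta).$$

Every increment is nonzero, so $T_{\mathcal{LL}}=0$. By (9), the matrix in (F2) is

$$N=(1-\zeta)S_{\mathcal{LL}}+\eta^2\,T_{\mathcal{LO}}(I-S_{\mathcal{OO}})^{-1}T_{\mathcal{OL}}+O(\eta^3).$$

The matrix $S_{\mathcal{LL}}$ preserves the configuration and has row sums $\varphi(u_*)=1$.

The second term sums over paths that consist of an arc move, any number of shuttles, and a second arc move ending in $\mathcal L$. By (3) the two arcs form a pair, so the path performs a handshake. The two arcs lie in different groups, and either may be used first.

Between the two moves each station holds at most one customer, and $u$ is constant at $u_+$ or $u_-$, according to the order. The shuttles contribute a factor $1/(1-\varphi(u_\pm))$. By (6), the two orders together contribute exactly the weight of the pair.

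Let $\psi$ be a function of the configuration, viewed also as a function on $\mathcal L$. We have shown that

$$N\psi=(1-\zeta)\psi+\eta^2H\psi+O(\eta^3\|\psi\|_\infty).\tag{11}$$

*Step 6: Conclusion.* Suppose that the system is $n$-transient. If $\mathcal L$ is empty, Step 5 already gives $\operatorname{sp}(A)<1$. Otherwise take $\psi=\sum_{j\ge0}H^j\mathbf 1$. Then $1\le\psi\le n$ and $H\psi=\psi-\mathbf 1$. For large $C$, (11) gives

$$N\psi-\psi=\frac{\eta^2}{2n}\psi-\eta^2+O(n\eta^3)\le-\frac{\eta^2}2+O(n\eta^3)<0.$$

Suppose that the system is persistent, with indicator $\psi$. The condition on $B$ ensures that every configuration occurs in $\mathcal L$. On the support of $\psi$, (11) gives

$$N\psi\ge1+\frac{\eta^2}{2n}-O(\eta^3)>1.$$

Elsewhere $N\psi\ge0=\psi$. Facts (F1) and (F2) complete both cases. □

### A.3 Proof of Theorem 4.2

*Part (1).* By Lemma 2.2 and (F3), it suffices to find the signs of the leading principal minors of $I-M$. This matrix has at most $B^d$ rows. Each row has polynomially many nonzero entries, computable in polynomial time. Multiplying each row by a positive common denominator gives an integer matrix and preserves the signs.

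Integer determinants can be computed in space polylogarithmic in the size of the matrix description [Berkowitz 1984; Borodin 1977]. Recomputing entries whenever they are needed gives a polynomial space algorithm.

*Parts (2) and (3).* Take a deterministic polynomial space machine that decides a PSPACE-complete language, together with an input. Encode its instantaneous descriptions by $p$ bits, and let $y_0$ be the initial one. Let "next" be the transition map, extended to all $p$-bit strings, with halting descriptions fixed. Define a partial map on pairs $(y,i)$ with $0\le i<2^p$ by

$$(y,i)\mapsto\begin{cases}(\operatorname{next}(y),\,i+1)&\text{if }i<2^p-1,\\ (y_0,0)&\text{if }i=2^p-1\text{ and }y\text{ is accepting.}\end{cases}$$

Every periodic orbit passes through $(y_0,0)$. Hence one exists exactly when the machine accepts. The map and its domain are computed by a Boolean circuit of polynomial size.

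Convert the circuit into a program on finitely many bits. Each line reads one bit and, according to its value, either stops or overwrites that bit and jumps to a line. A round of the program evaluates the gates in order, using scratch bits. It stops if the map is undefined. Otherwise it copies the outputs to the inputs and returns to the first line. All other jumps go forward, and the result of a round does not depend on the earlier scratch values. The program thus has a periodic orbit exactly when the machine accepts.

Form a link system with all quotas and weights equal to 1. Group 0 has a base station for each line. Each bit has a group of its own, with a base station for each value. For every line and value that do not stop, include a link from that line and value to the next line and the value written.

Every configuration has at most one handshake available. Any cycle of handshakes passes through a configuration of base stations, and from there each three handshakes execute one line.

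If the machine accepts, the periodic orbit makes the system persistent. If it rejects, there is no cycle of handshakes, so the system is $n$-transient for $n=2^\Lambda$, which exceeds the number of configurations.

Both $\log n$ and $\log W$ are polynomial in the input length, so the network of Section 4.2 can be written down in polynomial time. Also $d\ge K+2$. By Lemmas 2.2 and 4.1, acceptance gives infinite variance for every $B\ge d$, and rejection gives finite variance for every $B$. Since PSPACE is closed under complement, Type I proves (2) and Type II proves (3).

*Part (4).* We reduce from the problem of deciding whether a graph with $m$ edges contains a clique of size $k\ge2$ [Karp 1972].

Group 1 has a base station for each vertex and has quota $k$. Group 0 has a hub $o$ and a base station $o_{vw}$ for each edge $vw$, oriented arbitrarily. Each edge gives two links:

- from $(o,v)$ to $(o_{vw},v)$, with weight $1/\binom k2$;
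- from $(o_{vw},w)$ to $(o,w)$, with weight 1.

A configuration containing $o$ specifies a set $U$ of $k$ vertices. At most $m$ handshakes leave it. After the first handshake the continuation is forced. It returns to the same configuration after six handshakes in all if both ends of the chosen edge lie in $U$, and it stops earlier otherwise.

If $U$ is a clique, this configuration and its $\binom k2$ returning paths show that the system is persistent.

If there is no clique, the returning paths have total weight at most $1-1/\binom k2$. Hence $\sum_tH^t\mathbf 1\le(1+5m)\binom k2$ at every configuration containing $o$. Every other configuration reaches such a configuration, or stops, within five forced handshakes. The system is therefore $n$-transient with $n=5+(1+5m)k^2$.

There are only two groups, so $W$, $n$ and $1/\eta$ are bounded by a fixed power of $d$. Use Type I with $\lambda=1/2$ and $B=K+1$. Since $\lambda_c=\frac12\operatorname{sp}(M_{1/2})^{-1/2}$, Lemma 4.1 gives

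$$\lambda_c\le\tfrac12\sqrt{1-\eta^3}\ \text{ if there is a clique},\qquad \lambda_c\ge\tfrac12\sqrt{1+\eta^3}\ \text{ if there is none}.$$

An approximation within $\eta^3/8$ distinguishes these cases. □

### A.4 Proof of Proposition 4.3

Use the following binary counter as the program in Section A.3. Line $i$, for $1\le i\le k$, flips bit $i$. It jumps to line $i+1$ if the old value was 1 and $i<k$, and to line 1 otherwise.

The link system has $11k$ stations and exactly one cycle of handshakes. This cycle contains at least $2^k$ configurations. Build the Type II network with $n=2^\Lambda$. By Lemmas 2.2 and 4.1, its IS estimator has infinite variance for $B\ge d$.

Fix a configuration $\sigma$ on the cycle, and delete the states of $\mathcal L$ that represent it. This replaces $N$ by a principal submatrix. The matrix $H_0$ obtained by deleting $\sigma$ from $H$ has no cycles. Apply (11) to $\psi=\sum_tH_0^t\mathbf 1$, extended by $\psi(\sigma)=0$. As in Step 6, the remaining submatrix of $M$ has spectral radius less than 1.

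In that submatrix, the first-return cycles at any state have total weight less than 1. Cycles satisfying (7) must therefore visit a state that represents $\sigma$. This holds for each of at least $2^k$ configurations. □
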